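# Smoothed Parametric Structure in the Pooling Problem – Exact Solutions for Fixed Numbers of Pools and Qualities

Claude

*Autonomous unpublished manuscript*

**Abstract** Baltean-Lugojan and Misener solve uncapacitated pooling problems with one pool and one quality by writing the optimal profit as a piecewise function of the pool concentration. They argue that limits on feed availability destroy this structure. We show that a small random perturbation restores it, for any fixed numbers $L$ of pools and $K$ of qualities. The acyclic network of size $n$, the feed qualities and the product specifications are arbitrary and unperturbed. Arc profits and flow bounds are scaled into $[-1,1]$ and receive independent uniform noise of width $\sigma$ on a fine grid. If all flow bounds are upper bounds of size at least $\sigma$, the optimal profit has $(n/\sigma)^{O(LK^2)}$ pieces in expectation. An exact global optimum is then found in expected time polynomial in the input length and $1/\sigma$. With lower bounds as well, the problem is solved exactly with probability at least $1-\epsilon$, in expected time also polynomial in $1/\epsilon$. Exponentially many pieces can remain if either kind of noise is omitted, and neither $L$ nor $K$ can be left unbounded unless $NP=ZPP$.

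**Keywords** Pooling problem · Global optimization · Piecewise structure · Smoothed analysis · $P/NP$ boundary

## 1 Introduction

The pooling problem asks for the most profitable way to blend feeds, directly or through intermediate pools, into products that meet quality specifications [16]. It becomes a linear program (LP) once the pool concentrations $p$ are fixed, which global optimization methods have exploited since Floudas and Visweswaran [12]. Its difficulty therefore lies in the optimal value $f^*(p)$ of this LP.

The problem is strongly NP-hard with one pool [1], and also with one quality [14]. Dey and Gupte [10] approximate it within a factor equal to the number of outputs. Polynomial algorithms exist for one pool with a bounded number of inputs, outputs or qualities [1, 7, 15], but they exclude direct arcs from inputs to outputs. Baltean-Lugojan and Misener [3] admit direct arcs. For one pool, one quality, fixed demands and unlimited feed and pool capacities, they list the pieces of $f^*$ and optimize over each. They argue that the piecewise structure vanishes and NP-hardness sets in when these assumptions are relaxed [3, Remarks 3.3.10 and 4.6]. Their analysis thus supports Floudas' view of pooling as a piecewise problem only when products do not compete for feeds.

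This paper shows that, for fixed numbers of pools and qualities, the loss of structure requires finely tuned data. We use smoothed analysis [22], perturbing only arc profits and flow bounds, with noise of width $\sigma$ (Assumption 2.2). Direct arcs, several pool layers, feed availabilities, pool capacities and variable demands may all be present together.

- With upper flow bounds of size at least $\sigma$, the function $f^*$ has polynomially many pieces in expectation, and an exact global optimum is computed in expected polynomial time (Theorem 4.4).
- With lower flow bounds, an exact optimum is found, or infeasibility established, with probability at least $1-\epsilon$ and with polynomial dependence on $1/\epsilon$ (Theorem 5.1). The same holds for fixed demands (Corollary 5.2).
- Both $L$ and $K$ must be bounded unless $NP=ZPP$, and the bound on the number of pieces needs both kinds of noise (Section 6).

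We know of no earlier smoothed analysis of pooling. The closest results count optimal solutions of parametric LPs. Spielman and Teng [22] perturb the constraint matrix. Kelner and Spielman [18] and Bach et al. [2] combine a perturbed right-hand side with a random objective, which is nearest to our model. Kelner and Nikolova [17] treat several objective parameters over an integral polytope, and Brunsch et al. [8] treat minimum-cost flows.

In these works the constraint matrix does not depend on the parameter. In pooling it does, and the rows that move are homogeneous, unperturbed and arbitrarily ill-conditioned. Their multipliers are unbounded, and $f^*$ can be discontinuous. Our main technical result, Theorem 3.3.3, counts active sets in the presence of such rows with no dependence on their coefficients. Its proof borrows Minty's parametrization of monotone sets [19] and the principle that random data isolate optimal solutions [5, 20].

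Section 2 gives the formulation and the noise model. Section 3 counts active patterns. Sections 4 and 5 derive the algorithms for upper and lower flow bounds. Section 6 locates the boundary of the results, and Section 7 concludes.

## 2 Pooling $p$-formulation and noise assumptions

The network is acyclic. Each arc leads from an input or a pool to a pool or an output, and each pool has an incoming arc. The standard pooling problem is the case with no arcs between pools.

Table 1: Notation

| Notation | Description |
|---|---|
| $L,\ K$ | Numbers of pools and qualities, both at least 1 |
| $n$ | Total number of nodes, arcs, flow bounds and qualities |
| $v_a,\ c_a$ | Flow and unit profit on arc $a$ |
| $p_{l,k}$ | Level of quality $k$ in pool $l$ |
| $C_{a,k}(p)$ | Level of quality $k$ at the tail of $a$: a constant for an input, $p_{l,k}$ for pool $l$ |
| $P^L_{j,k},\ P^U_{j,k}$ | Specification of quality $k$ at output $j$ |

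$$
\begin{aligned}
&\text{(Objective)} && \max_{v\ge0,\ p}\ c\cdot v\\
&\text{(Flow Bounds)} && Av\le b\\
&\text{(Material Balance)} && Bv=0\\
&\text{(Quality Balance)} && \textstyle\sum_{a\text{ into }l}\,(C_{a,k}(p)-p_{l,k})\,v_a=0 &&\forall l,k\\
&\text{(Product Quality)} && \textstyle\sum_{a\text{ into }j}\,(C_{a,k}(p)-P^U_{j,k})\,v_a\le0 &&\forall j,k\\
& && \textstyle\sum_{a\text{ into }j}\,(P^L_{j,k}-C_{a,k}(p))\,v_a\le0 &&\forall j,k
\end{aligned}\tag{P–2.1}
$$

Here $(Bv)_l$ is the outflow minus the inflow of pool $l$. Each row of $A$ is an upper bound (entries $0,1$) or a lower bound (entries $0,-1$) on the total flow of a set of arcs. This covers feed availability, pool capacity, product demand and arc capacity. Every output has an upper bound on its inflow. If these bounds are at most $u$, every feasible flow satisfies
$$v_a\le nu,\qquad |c\cdot v|\le n^2u. \tag{1}$$

**Remark 2.1** Let $\mathcal P$ be the compact set of those $p$ for which each pool's quality vector lies in the convex hull of the quality vectors on its incoming arcs. Restricting to $p\in\mathcal P$ loses no flows, since the concentrations of unused pools can be reset in topological order. For $p\in\mathcal P$, let $f^*(p)$ be the optimal value with $p$ fixed.

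**Assumption 2.2** The network, $A$, and the rational qualities and specifications are arbitrary. Let $0<\sigma\le1$. Each entry of $c$ and $b$ has a prescribed interval $(\alpha,\alpha']\subseteq[-1,1]$ of length at least $\sigma$, with endpoints in $2^{-\tau}\mathbb Z$. The entries are drawn independently and uniformly from the multiples of $2^{-\tau}$ in their intervals.

Equivalently, $(c,b)$ is obtained by rounding up a continuous uniform vector $(\tilde c,\tilde b)$. The nominal profits may come from feed costs and product prices as in [3], but each arc receives its own noise.

**Definition 2.3** (*Pieces*) A **piece** is a semialgebraic set $W\subseteq\mathcal P$ together with a vector of rational functions of $p$ that is defined and optimal for every fixed $p\in W$. A **piecewise description** is a list of pieces covering $\mathcal P$.

**Remark 2.4** The noise does not make the LP well-conditioned. A profitable output fed only by one pool imposes $(p-P^U)v_a\le0$. Then $f^*$ jumps at $P^U$, and the multiplier of this row grows like $1/(p-P^U)$ as $p$ decreases to $P^U$.

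Running times count bit operations, and exact solutions are real algebraic numbers. We use the following facts, of which (F1)–(F3) are in [4, Chapters 5, 7, 13, 14].

- **(F1)** Given $s$ real polynomials of degree at most $D$ in $d$ variables, the sets on which their sign vector is constant have $(2sD)^{O(d)}$ connected components in total. Each component is semialgebraic and path-connected.
- **(F2)** For rational coefficients and a fixed number of variables, polynomial time suffices to compute an algebraic point in each component and to eliminate quantifiers.
- **(F3)** A subset of $\mathbb R$ defined with two quantifier blocks, $n^{O(1)}$ variables and $n^{O(1)}$ polynomials of bounded degree has $2^{n^{O(1)}}$ connected components.
- **(F4)** An LP over a real number field $\mathbb Q(\alpha)$ can be solved exactly in time polynomial in the degree of $\alpha$ and the encoding length [6].

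## 3 Counting Active Patterns

Each quality row involves only the arcs entering one node, and each node has at most $2K$ such inequalities. This section uses nothing else about pooling. Section 3.1 divides the concentration space into cells. Section 3.2 shows that, within a cell, solutions form few clusters and are rarely degenerate. Section 3.3 counts the patterns in a cluster.

Partition $N$ coordinates into **blocks**. Block $j$ has a matrix $Q_j(p)$ with at most $\rho$ rows, whose entries are arbitrary affine functions of $p\in\mathbb R^d$. Here $\rho,d\ge1$. Put
$$\mathcal K(p)=\prod_j\{w_j\ge0: Q_j(p)w_j\le0\},$$
and let $\mathcal K(p)^\circ=\{r: r\cdot w\le0\ \ \forall w\in\mathcal K(p)\}$ be its polar. Let $M$ be a skew-symmetric matrix with entries in $[-1,1]$. Let $\xi$ be uniform on a box in $[-R,R]^N$ whose sides are at least $\sigma$.

**Definition 3.1** (*Solutions and patterns*) A pair $(w,r)$ is **complementary at** $p$ if $w\in\mathcal K(p)$, $r\in\mathcal K(p)^\circ$ and $w\cdot r=0$. The triple $(p,w,r)$ is an **$h$-solution** for $\xi$ if also
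$$\|w\|_\infty\le R,\qquad \|r+Mw+\xi\|_\infty\le h.$$
The **pattern** of $w$ at $p$ is $(S,T)$, where $S$ is its support and $T$ is the set of rows it satisfies with equality. Let $\mathcal N_h(\xi)$ be the number of patterns of $h$-solutions, over all $p\in\mathbb R^d$.

A complementary pair is complementary in each block. Put $\Lambda=\lceil\max\{2,N,R,\rho,1/\sigma\}\rceil$. The letter $\kappa$ denotes a quantity of size $\Lambda^{O(1)}$, with an absolute constant in the exponent, and may change from line to line. We use two scales $\delta$ and $h\le\delta^2$. Both are sufficiently large negative integer powers of $\Lambda$, chosen in Theorem 3.3.3, and $\kappa$ never depends on them. Unmarked norms are Euclidean. All events below are semialgebraic in $\xi$, hence measurable.

### 3.1 Cells of the Concentration Space

Consider the polynomials $\mu'-ih\mu$, where $\mu,\mu'$ are minors of the same $Q_j(p)$, the empty minor being $1$, and $i$ is an integer with $|i|\le1/h$. A **cell** is a connected component of a set on which their sign vector is constant. By (F1), the number of cells is
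$$\big(\Lambda^{\rho}/h\big)^{O(d)}. \tag{2}$$
Until Theorem 3.3.3, fix a cell and a point $p_0$ in it, and consider only $p$ in this cell.

A **chart** of a block with matrix $Q$ is a nonsingular square submatrix $Q_{T_0,\beta}$, possibly empty. Its tableau is $Y=Q_{T_0,\beta}^{-1}Q_{T_0,\cdot}$, whose entries are ratios of minors up to sign. Let $\hat Y$ be $Y$ with every entry clipped to $[-1,1]$. Define the following vectors, supported on the block:

- the **edge vectors** $g_s=e_s-\sum_{i\in\beta}\hat Y_{is}e_i$, for $s\notin\beta$;
- the **normal vectors** $a_i=\sum_s\hat Y_{is}e_s$, for $i\in\beta$, together with all unit vectors $e_s$.

Over all blocks and charts there are $\Lambda^{O(\rho)}$ of these vector functions. On the cell the charts are fixed, and each entry of $\hat Y$ is continuous and varies by at most $h$. Whether an entry is clipped is also constant.

For an unclipped $g_s$, the entry of $Qg_s$ in row $t$ is zero if $t\in T_0$. Otherwise it equals
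$$\pm\det Q_{T_0\cup\{t\},\,\beta\cup\{s\}}\,/\det Q_{T_0,\beta}. \tag{3}$$
So the signs of $g_s$ and $Qg_s$ are constant on the cell. The unclipped edge vectors lying in $\mathcal K(p)$ are called **generators**. Their list and their patterns are the same throughout the cell.

For a set $S$ of coordinates and a set $T$ of rows of one block, put
$$V_{S,T}(p)=\{u:\operatorname{supp}u\subseteq S,\ Q_T(p)u=0\}.$$
If $(w,r)$ is complementary at $p$ and $w$ has pattern $(S,T)$ in this block, then
$$r\perp V_{S,T}(p), \tag{4}$$
because $w\pm\eta u\in\mathcal K(p)$ for $u\in V_{S,T}(p)$ and small $\eta>0$.

**Lemma 3.1.1** (*Well-conditioned bases*) For all $S,T,p$ there is a chart with $\beta\subseteq S$ such that:

(i) For $s\in S\setminus\beta$, the vector $g_s$ is unclipped and $g_s(p')\in V_{S,T}(p')$ for every $p'$ in the cell. Every $u\in V_{S,T}(p)$ equals $\sum_{s\in S\setminus\beta}u_sg_s(p)$.

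(ii) Every $u\perp V_{S,T}(p)$ supported on the block is a combination of at most $N$ normal vectors orthogonal to $V_{S,T}(p)$, with coefficients of size at most $(\rho+1)\|u\|_\infty$.

Moreover, the generators generate the cone $\mathcal K(p)$.

*Proof* Among the nonsingular submatrices of $Q_{T,S}(p)$ of largest order, choose one with the largest absolute determinant. By Cramer's rule, $|Y_{is}|\le1$ for $s\in S$. Also, $V_{S,T}(p)$ consists of the vectors supported on $S$ with $Yu=0$. Together with Eq. (3), this gives (i).

The vectors $a_i$ for $i\in\beta$ and $e_s$ for $s\notin S$ are orthogonal to $V_{S,T}(p)$. Subtract $\sum_{i\in\beta}u_ia_i$ from $u$, and cancel the coordinates outside $S$ with unit vectors. The remainder is supported on $S\setminus\beta$ and is orthogonal to each $g_s$ in (i), so it is zero. This gives (ii).

An extreme ray of a block with pattern $(S,T)$ spans $V_{S,T}(p)$. By (i), it contains a generator. □

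**Lemma 3.1.2** (*Near-monotonicity*) Let $(w,r)$ and $(w',r')$ be complementary at $p$ and $p'$. Let $\omega\le\rho h$ be the maximum of $\|g(p)-g(p')\|_1$ over the generators. Then
$$(w-w')\cdot(r-r')\ge-\omega\big(\|w\|_1\|r'\|_\infty+\|w'\|_1\|r\|_\infty\big). \tag{5}$$
If they are $h$-solutions for $\xi$ and $\xi'$, then
$$(w-w')\cdot(\xi-\xi')\le\kappa h. \tag{6}$$

*Proof* Write $w=\sum_g\alpha_gg(p)$ with $\alpha\ge0$. Generators are nonnegative and have an entry equal to 1, so $\sum_g\alpha_g\le\|w\|_1$. Since $r'\cdot g(p')\le0$, we get $r'\cdot w\le\omega\|w\|_1\|r'\|_\infty$. The same holds with the roles exchanged, and the left side of Eq. (5) is $-r'\cdot w-r\cdot w'$. Eq. (6) follows because $(w-w')\cdot M(w-w')=0$. □

### 3.2 Clusters and Degeneracy

**Lemma 3.2.1** Let $E\subseteq\mathbb R^N$ be a subspace of dimension $k$.

(i) Let $\mathcal G\subseteq E\times E$ and $0<\eta\le D^2$. Suppose that $\|x\|,\|y\|\le D$ and $(x-x')\cdot(y-y')\le\eta$ for all $(x,y),(x',y')\in\mathcal G$. Then $\mathcal G$ splits into at most $(5D/\sqrt\eta)^k$ parts of diameter at most $3\sqrt\eta$.

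(ii) If every section of an event parallel to $E$ has $k$-volume at most $V$, then the event has probability at most $(N/\sigma)^kV$.

*Proof* Proof in Appendix A. □

**Lemma 3.2.2** (*Few clusters*) There is an integer $k_1(\xi)\ge0$ such that the $h$-solutions split into at most $(\kappa/\delta)^{k_1}$ **clusters**, within each of which $\|w-w'\|_\infty\le3\delta$. For $k\ge1$,
$$\Pr(k_1=k)\le(\kappa\sqrt h/\delta)^k.$$

*Proof* Let $X(\xi)$ be the closed convex hull of the vectors $w$ of all $h$-solutions. If it is empty, put $k_1=0$. Otherwise choose $k\ge0$, a set $D$ of $k$ coordinates, and $u^1,\dots,u^k\in X-X$ to maximize $|\det(u^1_D,\dots,u^k_D)|/\delta^k$. Let $k_1$ be the least maximizing $k$. The maximum is at least 1, its value for $k=0$.

For $u\in X-X$, solve $u_D=\sum_i\alpha_iu^i_D$. Maximality and Cramer's rule give $|\alpha_i|\le1$. Outside $D$, each coordinate of $u-\sum_i\alpha_iu^i$ is, up to sign, a determinant of order $k+1$ divided by the chosen one. Its size is therefore at most $\delta$. Apply this to $u=w-w^0$ for a fixed $w^0\in X$, and group the vectors $\alpha$ into cubes of side $\delta/(NR)$. This gives the clusters.

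Now let $k_1=k\ge1$ and write $u^i=x^i-y^i$ with $x^i,y^i\in X$. Then $X$ contains $\frac1k\sum_i[y^i,x^i]$, so its projection $X_D$ has volume at least $(\delta/k)^k$.

Fix $D$ and the coordinates of $\xi$ outside $D$. By Eq. (6) and Lemma 3.2.1(i), the set $\{(w_D,\xi_D):w\in X(\xi)\}$ has $2k$-volume at most $(\kappa\sqrt h)^k$. By Fubini's theorem, the $\xi_D$ with $\operatorname{vol}X(\xi)_D\ge(\delta/k)^k$ have measure at most $(\kappa\sqrt h/\delta)^k$. The density of $\xi_D$ is at most $\sigma^{-k}$, and there are at most $N^k$ sets $D$. □

**Lemma 3.2.3** (*Independent degeneracies are rare*) Let $U,G$ be fixed $N\times k$ matrices with $U^\top G=I$ and entries of size at most $\kappa$. Let $h\le\gamma\le1$. The probability that some $h$-solution has $\|U^\top w\|\le\gamma$ and $\|G^\top r\|\le\gamma$ is at most $(\kappa\sqrt\gamma)^k$.

*Proof* Let $E$ be spanned by the columns of $U$, $G$ and $M^\top G$, and let $m=\dim E\le3k$. Let $P$ be the orthogonal projection onto the column space of $U$. Let $P'$ be the orthogonal projection onto its orthogonal complement in $E$, which has dimension $m-k$.

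Fix a section of the event parallel to $E$, and choose a witness $(p,w,r)$ for each $\xi$ in it. Write $\Delta$ for the difference between two witnesses, so that $\Delta\xi\in E$. Since $w-GU^\top w\in\ker U^\top$, we have $\|Pw\|\le\kappa\gamma$. Eq. (6) then gives
$$P'\Delta w\cdot P'\Delta\xi=\Delta w\cdot\Delta\xi-P\Delta w\cdot P\Delta\xi\le\kappa\gamma.$$
By Lemma 3.2.1(i), the section splits into at most $(\kappa/\sqrt\gamma)^{m-k}$ parts on which $\|P'\Delta w\|$ and $\|P'\Delta\xi\|$ are at most $\kappa\sqrt\gamma$.

Within one part, the projection of $\Delta w$ onto $E$ has norm at most $\kappa\sqrt\gamma$. Hence $\|G^\top M\Delta w\|\le\kappa\sqrt\gamma$. The definition of an $h$-solution gives
$$\|G^\top\Delta\xi\|\le\|G^\top\Delta r\|+\|G^\top M\Delta w\|+\kappa h\le\kappa\sqrt\gamma.$$
Finally, $P\Delta\xi=UG^\top P\Delta\xi=U(G^\top\Delta\xi-G^\top P'\Delta\xi)$, so $\|\Delta\xi\|\le\kappa\sqrt\gamma$.

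The section therefore has $m$-volume at most $(\kappa/\sqrt\gamma)^{m-k}(\kappa\sqrt\gamma)^m$. Since $m\le3k$, Lemma 3.2.1(ii) gives the claim. □

### 3.3 Patterns within a Cluster

Nearby solutions can have different patterns, because an ill-conditioned block may use an arbitrarily small flow to correct a quality. The next two lemmas control these small flows.

Call a coordinate of an $h$-solution **small** if $0<w_s\le6\delta$, and let $n_j$ count the small coordinates in block $j$. Let $k_2(\xi)$ be the maximum of $\sum_j\max(n_j-\rho,0)$ over all $h$-solutions.

Call a block **ambiguous** for an $h$-solution if another $h$-solution for the same $\xi$, with $\|w-w'\|_\infty\le3\delta$, has a different pattern in that block. Let $k_3(\xi)$ be the largest number of ambiguous blocks of any $h$-solution. Both maxima are 0 if there is no $h$-solution.

**Lemma 3.3.1** $\Pr(k_2\ge k)\le(\Lambda^{O(\rho)}\sqrt\delta)^k$.

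*Proof* Take a solution attaining $k_2\ge k$. In each block, apply Lemma 3.1.1(i) to its small coordinates and its tight rows. This gives at least $n_j-\rho$ edge vectors $g_s(p)$, all orthogonal to $r$ by Eq. (4). Choose $k$ of them in total. Let $G$ have columns $g_s(p_0)$ and $U$ have columns $e_s$. Then $U^\top G=I$, $\|U^\top w\|\le\kappa\delta$ and $\|G^\top r\|\le\kappa h$. The pair $(U,G)$ comes from a list of $\Lambda^{O(\rho)k}$ pairs that does not depend on $\xi$. Apply Lemma 3.2.3 to each. □

**Lemma 3.3.2** $\Pr(k_3\ge k)\le(\Lambda^{O(\rho)}\sqrt\delta)^k$.

*Proof* We claim that each block ambiguous for $(p,w,r)$ has a normal vector $a$ and an edge vector $g$ with
$$|a(p_0)\cdot g(p_0)|\ge1/\kappa,\qquad|a(p_0)\cdot w|\le\kappa\delta,\qquad|g(p_0)\cdot r|\le\kappa\delta. \tag{7}$$
Given the claim, take $k$ ambiguous blocks. Let $G$ have columns $g(p_0)$ and $U$ have columns $a(p_0)/(a(p_0)\cdot g(p_0))$. Different blocks have disjoint supports, so $U^\top G=I$. Lemma 3.2.3 and a union bound finish the proof as before.

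To prove Eq. (7), let $(p',w',r')$ be the second solution, so that $\|r-r'\|\le\kappa\delta$. Restrict all vectors to the block. Join $p$ to $p'$ by a path $p^\theta$, $0\le\theta\le1$, in the cell, and put
$$u^\theta=(1-\theta)(w+r)+\theta(w'+r').$$
Projection onto the block's cone at $p^\theta$ gives the unique complementary pair with $w^\theta+r^\theta=u^\theta$. At the two ends this pair is $(w,r)$ and $(w',r')$, and throughout its norm is at most $\kappa$. For any two values of $\theta$, Eq. (5) gives
$$\|\Delta w\|^2+\|\Delta r\|^2\le\|\Delta u\|^2+\kappa\omega.$$
So $(w^\theta,r^\theta)$ is continuous in $\theta$. Since $h\le\delta^2$, it stays within $\kappa\delta$ of $(w,r)$.

The patterns at the ends differ, so the pattern fails to be locally constant at some $\theta$. Let it be $(S,T)$ there. By continuity, some nearby $\theta'$ has a different pattern $(S',T')$ with $S'\supseteq S$ and $T'\subseteq T$. Put
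$$V=V_{S,T}(p^\theta)\subseteq V'=V_{S',T'}(p^\theta).$$
The vector $w^{\theta'}$ is a positive combination of generators that are supported on $S'$ and tight on $T'$. One of them has a nonzero coordinate outside $S$ or is slack on a row of $T$. It has the same pattern at $p^\theta$, so $V\ne V'$.

Take a unit vector $u\in V'\cap V^\perp$. Expand it in edge vectors by Lemma 3.1.1(i) for $V'$, and in normal vectors by Lemma 3.1.1(ii) for $V$. Since $u\cdot u=1$, some pair in these expansions satisfies
$$|a(p^\theta)\cdot g(p^\theta)|\ge\frac1{(\rho+1)N^2}.$$
We have $a(p^\theta)\cdot w^\theta=0$ because $w^\theta\in V$. We also have $g(p^{\theta'})\cdot r^{\theta'}=0$ by Lemma 3.1.1(i) and Eq. (4). Evaluating $a$ and $g$ at $p_0$ changes each entry by at most $h$, which gives Eq. (7). □

**Theorem 3.3.3** (*Moments of the number of patterns*) There is an absolute integer constant $c_0$ such that, for every integer $t\ge1$ and $h=\Lambda^{-c_0\rho t^2}$,
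$$\big(\mathbb E\,\mathcal N_h^{\,t}\big)^{1/t}\le\Lambda^{O(\rho t^2d)}.$$
The bound does not depend on the coefficients of the matrices $Q_j(p)$.

*Proof* Fix a cell, a cluster, and a member $w^0$ of the cluster. Outside a set of at most $k_3$ blocks, every member has the pattern of $w^0$. Coordinates with $w^0_s>3\delta$ are positive in every member, and any other positive coordinate of a member is small. A member's pattern is thus determined by its tight rows in those blocks and by a set of at most $\rho k_3+k_2$ coordinates. So the cluster has at most $2^{\rho k_3}(N+1)^{\rho k_3+k_2}$ patterns, and the number $\mathcal N$ of patterns in the cell satisfies
$$\mathcal N\le(\kappa/\delta)^{k_1}\Lambda^{3\rho k_2}\Lambda^{3\rho k_3}.$$
By the inequality of arithmetic and geometric means,
$$\mathcal N^t\le\tfrac13\Big[(\kappa/\delta)^{3tk_1}+\Lambda^{9\rho tk_2}+\Lambda^{9\rho tk_3}\Big].$$
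First choose $\delta=\Lambda^{-O(\rho t)}$ with $\Lambda^{9\rho t}\Lambda^{O(\rho)}\sqrt\delta\le\frac12$. Then choose $c_0$ so that $h\le\delta^2$ and $(\kappa/\delta)^{3t+1}\sqrt h\le\frac12$. By Lemmas 3.2.2, 3.3.1 and 3.3.2, each term in the bracket has expectation at most $\sum_{k\ge0}2^{-k}$. Hence $\mathbb E\,\mathcal N^t\le2$. Sum over the cells using Minkowski's inequality and Eq. (2). □

## 4 Upper Flow Bounds: Exact Solutions in Expected Polynomial Time

This section applies Theorem 3.3.3 to a penalized problem, which also serves Section 5. Lemma 4.1 bounds the multipliers that appear explicitly, and Lemma 4.2 counts active sets. Proposition 4.3 lists the pieces, and Theorem 4.4 removes the penalty.

Let $\mathcal C(p)$ be the cone of flows $v\ge0$ that satisfy all quality rows. It has one block for each pool or output, consisting of the incoming arcs, with $\rho=2K$ and $d=LK$. For an integer $\Gamma\ge3n^2$ and $p\in\mathcal P$, consider the dual pair
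$$f_\Gamma(p)=\max\{c\cdot v-\Gamma\zeta:\ v\in\mathcal C(p),\ Bv=0,\ Av\le b+\zeta\mathbf 1,\ \zeta\ge0\}, \tag{P–4.2}$$
$$f_\Gamma(p)=\min\{b\cdot\lambda:\ \lambda\ge0,\ \mathbf 1\cdot\lambda\le\Gamma,\ c-A^\top\lambda-B^\top\pi\in\mathcal C(p)^\circ\}. \tag{P–4.3}$$
The point $(v,\zeta)=(0,1)$ is feasible. By Eq. (1), an optimum therefore exists, and every optimum has $\zeta\le2$. The quality multipliers are hidden in the polar cone, so we never need to bound them.

**Lemma 4.1** Adding the bounds $|\pi_l|\le L(\Gamma+1)$ does not change the value of Problem P–4.3.

*Proof* Put $\pi=0$ at the inputs. The constraint for the block of pool $l$ says that $\pi_l$ is at most the minimum of
$$\sum_{a\text{ into }l}\big((A^\top\lambda)_a-c_a+\pi_{\operatorname{tail}(a)}\big)v_a$$
over the unit inflows of quality $p_l$. Such inflows exist because $p\in\mathcal P$. In topological order, raise each $\pi_l$ to this minimum. This only lowers the reduced profits of the arcs leaving $l$, so feasibility and value are preserved. Afterwards $|\pi_l|\le\Gamma+1+\max_{a\text{ into }l}|\pi_{\operatorname{tail}(a)}|$, and induction gives the bound. □

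We include these bounds from now on. A **chamber** is a nonempty set of all $p$ at which the minors of the quality blocks have a given sign vector. There are $n^{O(LK^2)}$ chambers by (F1).

On a chamber, take the vectors $e_s-\sum_{i\in\beta}Y_{is}e_i$ that lie in $\mathcal C(p)$ and multiply them by $|\det Q_{T_0,\beta}|$. These $n^{O(K)}$ **ray vectors** are polynomial in $p$. By Eq. (3) and Lemma 3.1.1, their list and patterns are constant on the chamber, and they generate $\mathcal C(p)$. We write the polar constraint as one inequality per ray vector. The set $\mathcal P$ is the union of the chambers in which every pool block has a ray vector.

The **type** of a primal and dual optimal pair at $p$ consists of the chamber of $p$ and the sets of active constraints of the two LPs.

**Lemma 4.2** (*Few types*) Let Assumption 2.2 hold, and let $t\ge1$ be an integer. Suppose that $\tau\ge c_1Kt^2\log(n\Gamma/\sigma)$, for a suitable absolute constant $c_1$. Then the number $\mathcal T$ of types satisfies
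$$(\mathbb E\,\mathcal T^t)^{1/t}\le(n\Gamma/\sigma)^{O(t^2LK^2)}.$$

*Proof* Let $\mathcal K(p)$ be $\mathcal C(p)$ times one block $\{\lambda_i\ge0\}$ for each flow bound. For an optimal pair, put
$$w=(v,\lambda),\qquad r=(c-A^\top\lambda-B^\top\pi,\ Av-b-\zeta\mathbf 1).$$
By complementary slackness, $(w,r)$ is complementary at $p$. The map $M(v,\lambda)=(A^\top\lambda,-Av)$ is skew-symmetric, and
$$r+Mw+(-c+B^\top\pi,\ b+\zeta\mathbf 1)=0.$$

Take $R=4L(\Gamma+1)$, and take $h$ from Theorem 3.3.3 for the moment $2t$. Then $2^{-\tau}\le h/3$. Round $(\pi,\zeta)$ to a point $(\pi^0,\zeta^0)$ of a grid of mesh $h/6$. Now $(p,w,r)$ is a $(2h/3)$-solution for
$$\xi=(-\tilde c+B^\top\pi^0,\ \tilde b+\zeta^0\mathbf 1).$$
For each of the at most $(\kappa/h)^{L+1}$ grid points, this $\xi$ is uniform on a box. Let $\mathcal N$ be the sum of $\mathcal N_h(\xi)$ over the grid.

The pattern of $w$ determines the zero flows, the tight quality rows and the zero entries of $\lambda$. To record the remaining constraints, form $w'$ by adding to $w$ a tiny positive multiple of every ray vector orthogonal to $r$, and of every $e_i$ belonging to a tight flow bound. Then $(p,w',r)$ is an $h$-solution. Let $(S',T')$ be its pattern. A flow bound is tight exactly when its coordinate lies in $S'$. By Eq. (4), a ray constraint is active exactly when the ray vector is supported on $S'$ and tight on $T'$.

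A type is therefore determined by its chamber, two patterns, and the status of the bounds on $\zeta$, $\mathbf 1\cdot\lambda$ and $\pi$. So $\mathcal T\le n^{O(LK^2)}\cdot4\cdot3^L\mathcal N^2$. Theorem 3.3.3 and Minkowski's inequality give the result. □

Below, $c_{L,K}$ denotes a sufficiently large constant depending only on $L$ and $K$.

**Proposition 4.3** (*Listing the pieces*) Fix $L$ and $K$, and let Assumption 2.2 hold with $\tau\ge c_{L,K}\log(n\Gamma/\sigma)$. A deterministic algorithm computes a piecewise description of Problem P–4.2 and a global maximizer $(p,v,\zeta)$. The expected number of pieces is $(n\Gamma/\sigma)^{O(LK^2)}$. The expected time is polynomial in the input length, $\Gamma$ and $1/\sigma$.

*Proof* For each chamber in $\mathcal P$, repeat the following steps until the chamber is covered.

1. By (F2), find an algebraic point $p$ of the chamber that lies in no piece found so far.
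2. By (F4), find optimal vertices of Problems P–4.2 and P–4.3 at $p$. For each vertex, choose a nonsingular square system of active constraints.
3. Solve both systems symbolically by Cramer's rule. Record the primal formula as a piece, on the subset of the chamber where both determinants are nonzero, both solutions are feasible and their values agree.

Weak duality shows that this is a piece, and it contains $p$.

Consider the iterations that produce one fixed type. Let $p^1,p^2,\dots$ be their points, and let $\Delta_i(p)$ be the product of the two determinants in the $i$-th of them. Then $\Delta_i(p^i)\ne0$. We claim that $\Delta_i(p^j)=0$ for $j>i$. Otherwise the systems of iteration $i$ are nonsingular at $p^j$. Their constraints are active at the vertices of iteration $j$, so they reproduce those vertices. Then $p^j$ was already covered, a contradiction.

The polynomials $\Delta_i$ are thus linearly independent, as in the zero-pattern argument of [21]. They have $LK$ variables and degree $n^{O(1)}$, so there are $n^{O(LK)}$ of them. The total number of pieces is at most $n^{O(LK)}\mathcal T$, and Lemma 4.2 with $t=1$ bounds its expectation.

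All polynomials used are built from determinants of the original data, so their degrees and bit lengths are polynomial. By compactness and Eq. (1), $f_\Gamma$ attains its maximum on $\mathcal P$. The maximizers are defined from the pieces by a formula with $O(LK)$ variables, so (F2) finds one. The total time is polynomial in the input length, $\log\Gamma$ and $\mathcal T$, with a degree $t$ depending only on $L$ and $K$. Apply Lemma 4.2 with this $t$. □

**Theorem 4.4** (*Smoothed structure and exact solution*) Fix $L$ and $K$, and let Assumption 2.2 hold with $\tau\ge c_{L,K}\log(n/\sigma)$. Suppose that all flow bounds are upper bounds whose intervals lie in $[\sigma,1]$. Then:

(i) The function $f^*$ has a piecewise description with an expected number of pieces $(n/\sigma)^{O(LK^2)}$, whatever the qualities and specifications.

(ii) A deterministic algorithm computes this description and an exact global optimum of Problem P–2.1. It is correct for every draw, and its expected time is polynomial in the input length and $1/\sigma$.

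(iii) The expected number of connected components of the set of local maximizers of $f^*$ is polynomial in $n/\sigma$.

*Proof* Take $\Gamma=\lceil3n^2/\sigma\rceil$. Let $(v,\zeta)$ be feasible for Problem P–4.2 with $\zeta>0$. Since $b\ge\sigma\mathbf 1$, the flow $v'=v/(1+\zeta/\sigma)$ satisfies $Av'\le b$. By Eq. (1),
$$c\cdot v-c\cdot v'=(\zeta/\sigma)\,c\cdot v'\le n^2\zeta/\sigma<\Gamma\zeta.$$
So every optimum has $\zeta=0$, and $f_\Gamma=f^*$. Proposition 4.3 gives (i) and (ii).

The local maximizers are defined from the pieces by a formula with $O(LK)$ variables. By quantifier elimination and (F1), their number of components is polynomial in $n$ and $\mathcal T$. Lemma 4.2 gives (iii). □

## 5 Lower Flow Bounds and Fixed Demands

With lower bounds, an instance may be infeasible or nearly so, and the multipliers of the flow bounds can be arbitrarily large. Theorem 5.1 shows that a polynomial penalty is nevertheless usually exact at the global optimum. This is a quantitative form of Clarke's observation that calmness holds for almost all right-hand sides [9]. Corollary 5.2 then treats the fixed demands of [3].

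**Theorem 5.1** (*General flow bounds*) Fix $L$ and $K$, and let $0<\epsilon<1$. Let Assumption 2.2 hold with $\tau\ge n^{c_2}+c_{L,K}\log(n/(\sigma\epsilon))$, for a suitable absolute constant $c_2$. A deterministic algorithm returns an exact global optimum of Problem P–2.1, correctly declares it infeasible, or reports failure. It fails with probability at most $\epsilon$. Its expected time is polynomial in the input length, $1/\sigma$ and $1/\epsilon$.

*Proof* Apply Proposition 4.3 with $\Gamma=\lceil48n^3/(\sigma\epsilon)\rceil$. If the maximizer has $\zeta=0$, it is optimal for Problem P–2.1. If its value is below $-n^2$, the problem is infeasible by Eq. (1). Otherwise report failure.

Fix $c$. Let $F(b)$ be the larger of $-n^2$ and the optimal value of Problem P–2.1, with $F(b)=-n^2$ in the infeasible case. Failure implies
$$F(b+\zeta\mathbf 1)-F(b)\ge\Gamma\zeta\quad\text{for some }\zeta\in(0,2]. \tag{8}$$

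Consider a line $b=b^0+\theta\mathbf 1$, and let $\Theta$ be the set of $\theta$ for which $b$ lies in the prescribed box and satisfies Eq. (8). Along the line $F$ is nondecreasing, with values in $[-n^2,3n^2]$ on the relevant range. Cover $\Theta$ by the intervals $(\theta-\zeta,\theta+\zeta)$. By Vitali's lemma, any compact subset of $\Theta$ is covered by the threefold enlargements of a disjoint subfamily. For this subfamily Eq. (8) gives $\Gamma\sum\zeta\le4n^2$. Hence $\Theta$ has measure at most $24n^2/\Gamma$.

Eq. (8) can be written with two quantifier blocks, one for a solution at $b+\zeta\mathbf 1$ and one for all solutions at $b$. By (F3), $\Theta$ has $2^{n^{O(1)}}$ components. So the line contains at most $2^\tau\cdot24n^2/\Gamma+2^{n^{O(1)}}$ failing grid points.

Each such line has a first grid point in the box, at which some coordinate is minimal. The number of lines is therefore at most $n/(\sigma2^\tau)$ times the number of grid points. The failure probability is at most
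$$\frac n\sigma\Big(\frac{24n^2}\Gamma+2^{n^{O(1)}-\tau}\Big)\le\epsilon.\qquad\square$$

**Corollary 5.2** (*Fixed demands*) Suppose that some outputs have a fixed positive demand, each drawn once as in Assumption 2.2, and that all other flow bounds are upper bounds. Then Theorem 5.1 holds with a randomized algorithm.

*Proof* For each such output, replace the equality by its lower bound, and add an independent upper bound drawn from the grid in $(1,2]$. Subtract $L+2$ from the profit of each arc entering the output. Every path to it now has negative profit.

If the output receives more than its demand, scale its inflows down by a common factor. Then scale down the inflows of the pools in reverse topological order, to restore material balance. This preserves $p$, all quality rows, all upper bounds and the other deliveries, and it increases the profit. The two problems are therefore feasible together and have the same optimal flows. Dividing $c$ and $b$ by the least power of two above $L+3$ restores Assumption 2.2, with $\sigma$ reduced by a constant factor. □

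## 6 The Smoothed $P/NP$ Boundary

This section shows that the main hypotheses of Theorem 4.4 are needed. Proposition 6.1 adapts the worst-case reductions of [1, 14] to the noise model. Proposition 6.2 uses a folding construction in the spirit of Zadeh [23] and Disser and Skutella [11], with blending ratios that make it stable under one kind of noise.

**Proposition 6.1** Unless $NP=ZPP$, no exact optimization algorithm with the expected time of Theorem 4.4(ii) exists for $K=1$ and unbounded $L$, or for $L=1$ and unbounded $K$.

*Proof* In both constructions the only flow bounds are demand limits, drawn from $(\frac12,\frac12+\sigma]$. Profits are drawn from $(\frac12,\frac12+\sigma]$ on arcs into outputs and from $(0,\sigma]$ on arcs into pools. A fully served output earns between $\frac14$ and $\frac14+2\sigma$. For $\sigma<1/(8n)$, the integer part of four times the optimum is thus the largest number of outputs that can be served together.

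For $K=1$, reduce from satisfiability in which each clause has only positive or only negative literals [13]. Each variable is a pool fed by inputs of qualities 0 and 1. Each clause is an output fed by the pools of its variables. It requires quality exactly 1 if positive and exactly 0 if negative. All outputs can be served exactly when the formula is satisfiable.

For $L=1$, take a graph on $m$ vertices, with one input, one quality and one output per vertex. Input $i$ has quality vector $e_i$, and all flow passes through the pool. Output $j$ requires at least $1/m$ of quality $j$ and none of the qualities of its neighbours. A set of outputs can be served exactly when it is independent. □

**Proposition 6.2** (*Both kinds of noise are needed*) There is a constant $\sigma>0$ such that, for every $k$, there are standard pooling instances with $L=K=1$, $n=O(k)$ and only upper flow bounds, all in $[\sigma,1]$, with the following properties.

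(a) One instance needs at least $2^k$ pieces after every change of the arc profits by at most $\sigma$.

(b) Another needs at least $2^k$ pieces after every change of the flow bounds by at most $\sigma$.

*Proof* Proof in Appendix A. □

## 7 Concluding remarks

Feed availability can give a single pool exponentially many pieces, in line with the warning in [3]. For fixed numbers of pools and qualities, and upper flow bounds of size at least $\sigma$, noise on both arc profits and flow bounds removes this growth in expectation. Listing the pieces and optimizing over each then becomes an exact algorithm with polynomial expected time. Among the classes defined by bounding $L$ and $K$, this identifies the smoothed tractable ones, assuming $NP\ne ZPP$.

The exponents in our bounds are large, and we do not claim a practical running time. Proposition 6.2 concerns the description of $f^*$, so it leaves open whether a single kind of noise suffices to find the optimum alone. The case in which only node prices and flow bounds are perturbed is also not covered.

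## A Omitted Proofs

**Proof of Lemma 3.2.1:**

(i) The points $x-y$ lie in a ball of radius $2D$. This ball splits into at most $(1+4D/\sqrt\eta)^k$ sets of diameter at most $2\sqrt\eta$. For two pairs whose points fall in the same set,
$$\|\Delta x\|^2+\|\Delta y\|^2=\|\Delta x-\Delta y\|^2+2\,\Delta x\cdot\Delta y\le6\eta.$$

(ii) The projection of the box onto $E^\perp$ is a zonotope. Its volume is a sum of $\binom Nk$ absolute determinants, each at most a product of $N-k$ side lengths. It is therefore at most $(N/\sigma)^k$ times the volume of the box. Apply Fubini's theorem. □

**Proof of Proposition 6.2:**

An output fed by two direct arcs of different qualities can enforce any positive mixing ratio through an exact specification. Take inputs $F_0,\dots,F_k$ and $G_0,\dots,G_{k-1}$ with distinct qualities. For $0\le i<k$, create three outputs, one batch of which consumes the following amounts.

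| Output | Recipe |
|---|---|
| $X_i$ | $1$ of $F_i$ and $\frac1{10}$ of $F_{i+1}$ |
| $Y_i$ | $1$ of $F_i$ and $\frac1{10}$ of $G_i$ |
| $Z_i$ | $1$ of $G_i$ and $1$ of $F_{i+1}$ |

The pool mixes an unlimited input of quality 0 with one input $F_i$, which has quality 1. It feeds one further output, with specification $[0,1]$. Nominally all inputs are free, and demand limits not stated are 9. Put $m_i=20^{-i}/2$. We certify optimality by complementary slackness, using prices $\phi_i$ for $F_i$ and $\psi_i$ for $G_i$.

(a) The pool draws on $F_0$, and its output has demand limit 1 and revenue 3. The availabilities are 2 for $F_0$, $2+(1+m_i)/10$ for $F_{i+1}$, and 1 for $G_i$. Output $X_i$ accepts at most $1+m_i$ batches. The batch profits $c(X_i),c(Y_i),c(Z_i)$ are nominally $2,1,3$. Changing the arc profits by at most $1/20$ changes each by at most $1/10$.

Put $t_0=1-p$ and $t_{i+1}=|t_i-m_i|/10$. Fill the pool's output, and make the following numbers of batches of $X_i,Y_i,Z_i$:
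$$x_i=1+\min(t_i,m_i),\qquad y_i=\max(t_i-m_i,0),\qquad z_i=1-y_i/10.$$
This is feasible and exhausts every limited input except $F_k$. Set $\phi_k=0$ and $\psi_i=c(Z_i)-\phi_{i+1}$, and
$$\phi_i=\begin{cases}c(X_i)-\phi_{i+1}/10\ \in[1.6,\,2.1]&\text{if }t_i<m_i,\\ c(Y_i)-\psi_i/10\ \in[0.5,\,1.1]&\text{if }t_i>m_i.\end{cases}$$
The ranges follow by downward induction, and all prices are nonnegative. In the first case $Y_i$ has negative reduced profit and is unused. In the second case $X_i$ has positive reduced profit and is full. The pool's output also has positive reduced profit. So the flow is optimal, and the slope of $f^*$ is a constant minus $\phi_0$.

Each half of $[0,2m_i]$ is mapped onto $[0,2m_{i+1}]$, so all $2^k$ sequences of cases occur on open intervals of $p$. The value $\phi_i$ determines both the case at level $i$ and $\phi_{i+1}$. Hence the $2^k$ slopes are distinct.

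(b) The pool draws on $F_k$, and its output has revenue 1. The availabilities are any numbers $b(F_i)\in[1.9,2.1]$ and $b(G_i)\in[0.9,1.1]$. The demand limits may also change by $0.1$, and they never bind. Put $\mu_i=m_{k-i}$ and
$$c(X_i)=1+\frac{1+\mu_{i+1}}{10},\qquad c(Y_i)=1+\frac{2-\mu_{i+1}}{10},\qquad c(Z_i)=3.$$
For $p\in[\frac12,1]$, set
$$\phi_k=1/p,\qquad\psi_i=3-\phi_{i+1},\qquad\phi_i=1+|\phi_{i+1}-1-\mu_{i+1}|/10.$$
These prices are positive and all reduced profits are nonpositive. The reduced profit is zero for the pool's output and for each $Z_i$. It is zero for $X_i$ if $\phi_{i+1}<1+\mu_{i+1}$, and for $Y_i$ otherwise.

Put $u_0=b(F_0)$. At level $i$, make $u_i$ batches of whichever of $X_i,Y_i$ has zero reduced profit, and use the rest of $G_i$ for $Z_i$. The amount of $F_{i+1}$ left is
$$u_{i+1}=b(F_{i+1})-b(G_i)\mp u_i/10\ \in[0.5,\,1.5],$$
with the minus sign for $X_i$. Send the remaining $u_k$ units of $F_k$ to the pool. This flow is optimal, so locally $f^*(p)$ is a constant plus $u_k/p$. As in (a), all $2^k$ sequences of choices occur on open intervals. The value $u_{i+1}$ determines the choice at level $i$ and $u_i$, so the $2^k$ coefficients $u_k$ are distinct.

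In both cases $f^*$ agrees on open intervals with $2^k$ different rational functions, and each requires its own piece. Dividing all profits and bounds by 10 gives the claim with $\sigma=1/200$. □
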